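# NO NEED TO SOLVE: ANALYZING PAIRED SHAPLEY SAMPLING WITH THE DUAL GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paired sampling evaluates each sampled coalition together with its complement. The paper *Better Than Just Average* determines exactly when this helps, by splitting the error of Monte Carlo and regression Shapley value estimators into even and odd parts. Its proof treats the two estimators separately and works through an explicit solution of the regression. We give one proof for both that never solves for the estimate. It rests on a single identity: observing a game at the complement of a coalition is the same as observing the dual game at that coalition. The unpaired decomposition is then the parallelogram law, and the paired identity says that repeating every row leaves a fit unchanged. We also reprove that paper's Gaussian process theorem without integrals or quadrature.

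## 1 INTRODUCTION

Shapley values divide the output of a model among its features, training points, or components (Shapley, 1953; Lundberg & Lee, 2017). With players $[d]=\{1,\dots,d\}$, a game is a function $f:2^{[d]}\to\mathbb R$. For player $i$, the *Shapley distribution* gives each $S\subseteq[d]\setminus\{i\}$ probability $p_{|S|}$, where $p_k=1/\big(d\binom{d-1}{k}\big)$. Writing $\Delta_if(S)=f(S\cup\{i\})-f(S)$, the Shapley value and Shapley variance are

$$\phi_i(f)=\mathbb E_S[\Delta_if(S)],\qquad \sigma_i^2(f)=\operatorname{Var}_S(\Delta_if(S)).$$

In practice $\phi(f)$ is estimated from sampled coalitions, often drawn in complementary pairs. Anonymous (2026), henceforth BTJA, describes the effect of pairing through the components

$$f_{\rm odd}(S)=\frac{f(S)-f(S^c)}2,\qquad f_{\rm even}(S)=\frac{f(S)+f(S^c)}2 .$$

**The unpaired error is the sum of the errors on the two components, and the paired error is the error on the odd component at half the budget.** We take this characterization, BTJA's Theorem 5.3 together with its Monte Carlo counterpart, Lemma 5.1, as that paper's main theorem.

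### 1.1 Our Contributions

We prove the characterization **under its original hypotheses, with one argument for both estimators**.

For regression, BTJA centers the rows, inverts their Gram matrix on a hyperplane, and derives formulas for the two parity residuals. It inserts these into the solved normal equations and tracks the signs of four quantities under complementation. It then reevaluates the solution on paired rows. For Monte Carlo, it uses a separate covariance lemma.

We use the same symmetry, complementation, but **apply it to the loss of a single row, before minimizing**. That is our only calculation (Lemma 3.1). Afterwards we need to know only that the minimizer is unique and linear in the game. The Gram matrix, the residual formulas, the sign tracking, and the covariance lemma all drop out.

Section 4 treats the only other theorem in BTJA's main text, Theorem 3.5 on Gaussian processes. There, a known one-line recurrence replaces the integral representation, Gauss–Legendre quadrature, and prefix–suffix products.

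### 1.2 Related Work

Pairing was studied for KernelSHAP by Covert & Lee (2021) and for permutations by Mitchell et al. (2022). Mayer & Wüthrich (2025) derive the paired score equations and asymptotic covariances. Li et al. (2026, Theorem 3.2) give an exact pairing criterion for a family of unbiased estimators. BTJA's proof is the only earlier one we know of the full finite-sample regression decomposition.

The closest other work is Fumagalli et al. (2026, Observation 3.1 and Theorem 3.2). They show that $\phi(f)=\phi(f_{\rm odd})$, split the paired regression into odd and even problems, and note that one row per pair suffices. Our equation (4) is therefore their result. We derive it without splitting the objective or its constraints.

The dual game and the self-duality of the Shapley value are classical (see, e.g., Kikuta, 2005), as are least-squares values of games (Charnes et al., 1988; Ruiz et al., 1998). Our contribution is to apply duality to individual sampled rows and obtain both error identities from it.

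## 2 PRELIMINARIES

**Definition 2.1 (Dual Game).** Let $f^*(S)=-f(S^c)$, which is the classical dual up to an additive constant. Then

$$f_{\rm odd}=\frac{f+f^*}2,\qquad f_{\rm even}=\frac{f-f^*}2,\qquad (f_{\rm odd})^*=f_{\rm odd}. \tag{1}$$

**Definition 2.2 (Estimators).** A *design* $D$ is a nonempty list of rows $S$, with repetition allowed. Each row has a complement $\bar S$, which is equally likely to be drawn. The estimate is

$$\hat\phi_D(f)=\arg\min_\beta\sum_{S\in D}L_f(S,\beta),$$

with one of two losses.

- **Monte Carlo.** Fix a player $i$, and read $\phi$ as $\phi_i$. Rows follow the Shapley distribution, $\bar S=(S\cup\{i\})^c$, and $L_f(S,\beta)=(\Delta_if(S)-\beta)^2$ for $\beta\in\mathbb R$. The estimate is the sample mean of the marginal contributions.

- **Regression.** Let $d\ge2$. Rows are nonempty proper coalitions, drawn with probabilities $q_S=q_{S^c}>0$, and $\bar S=S^c$. For $\beta\in\mathbb R^d$, write $\beta(S)=\sum_{i\in S}\beta_i$ and set
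$$L_f(S,\beta)=\begin{cases}\lambda_S\big(f(S)-f(\emptyset)-\beta(S)\big)^2&\text{if }\beta([d])=f([d])-f(\emptyset),\\ \infty&\text{otherwise.}\end{cases}$$
The weights $\lambda_S=1/\big(q_S\binom d{|S|}|S|(d-|S|)\big)$ satisfy $\lambda_S=\lambda_{S^c}$. Particular choices of $q$ give the regressions behind KernelSHAP and LeverageSHAP (Lundberg & Lee, 2017; Musco & Witter, 2025).

Write $\bar D$ for $D$ with every row complemented. At budget $n$, the *unpaired* design has $n$ independent rows. The *paired* design is the concatenation $(D,\bar D)$, where $D$ has $n/2$ independent rows.

**Full rank.** A regression design has *full rank* if no nonzero $v\in\mathbb R^d$ with $v([d])=0$ satisfies $v(S)=0$ on every row. Since $v([d])=0$ gives $v(S^c)=-v(S)$, either all or none of $D$, $\bar D$, and $(D,\bar D)$ have full rank. As in BTJA, regression uses at least $d-1$ independent rows, and expectations are conditioned on full rank. This event has positive probability because $d-1$ distinct singletons suffice. Monte Carlo needs no conditioning.

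**Linearity.** The estimate $\hat\phi_D(f)$ is unique and linear in $f$. This is clear for a sample mean. For a full-rank regression, eliminating $\beta_d$ through the constraint leaves ordinary least squares, with a fixed injective matrix and responses linear in $f$.

## 3 ESTIMATING SHAPLEY VALUES

Complementing a row has the same effect as dualizing the game.

**Lemma 3.1 (Row Duality; proof in Appendix A.1).** *For both estimators, $L_f(\bar S,\beta)=L_{f^*}(S,\beta)$ for all $f$, $S$, and $\beta$. Also, $\phi(f^*)=\phi(f)$.*

Let $Q_n(f)=\mathbb E\|\hat\phi_D(f)-\phi(f)\|_2^2$ be the error on the unpaired design with $n$ rows.

**Theorem 3.2 (Error Decomposition; proof in Appendix A.2).** *For both estimators and every game $f$, the errors at budget $n$ are*

$$\mathbb E\|\hat\phi^{\rm unpaired}-\phi(f)\|_2^2=Q_n(f_{\rm even})+Q_n(f_{\rm odd}),$$

$$\mathbb E\|\hat\phi^{\rm paired}-\phi(f)\|_2^2=Q_{n/2}(f_{\rm odd})\qquad(n\text{ even}).$$

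We now restate the theorem in BTJA's notation for each estimator.

### 3.1 Monte Carlo Estimators

For any game $g$, the mean of $n$ independent marginal contributions of player $i$ has error $Q_n(g)=\sigma_i^2(g)/n$. Summing Theorem 3.2 over players gives the following, whether or not different players share samples.

**Corollary 3.3 (BTJA, Lemma 5.1 and Corollary 5.2).** *With an even number $n$ of marginal contributions per player, the unpaired and paired errors for the full Shapley vector are, respectively,*

$$\frac1n\sum_{i=1}^d\big(\sigma_i^2(f_{\rm even})+\sigma_i^2(f_{\rm odd})\big)\qquad\text{and}\qquad\frac2n\sum_{i=1}^d\sigma_i^2(f_{\rm odd}).$$

*Pairing is strictly better if and only if $\sum_i\sigma_i^2(f_{\rm odd})<\sum_i\sigma_i^2(f_{\rm even})$.*

### 3.2 Regression Estimators

For $p\in\{\text{even},\text{odd}\}$, BTJA sets $R_p(n)=\mathbb E\|\mathbf W_n\mathbf r_p\|_2^2$. Here $\mathbf r_p$ lists the residuals $f_p(S)-f_p(\emptyset)-\sum_{i\in S}\phi_i(f_p)$ on the sampled rows, and $\mathbf W_n$ is the map taking these residuals to the coefficient error. Thus $R_p(n)$ is another name for $Q_n(f_p)$. Appendix A.3 checks this against BTJA's explicit matrix.

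**Corollary 3.4 (BTJA, Theorem 5.3 and Corollary 5.4).** *For $n\ge d-1$, unpaired regression has error $R_{\rm even}(n)+R_{\rm odd}(n)$. For even $n\ge2(d-1)$, paired regression has error $R_{\rm odd}(n/2)$, and it is strictly better if and only if*

$$R_{\rm even}(n)>R_{\rm odd}(n/2)-R_{\rm odd}(n).$$

## 4 COMPUTING SHAPLEY VARIANCE

Given centers $T_1,\dots,T_r\subseteq[d]$ and lengthscales $\ell_j>0$, the posterior mean of a product-Hamming Gaussian process has the form

$$\hat f(S)=c+\sum_{a=1}^r\alpha_a\prod_{j\in S\triangle T_a}\rho_j,\qquad\rho_j=e^{-1/(d\ell_j)}. \tag{2}$$

**Theorem 4.1 (BTJA, Theorem 3.5; proof in Appendix B).** *A dense fit to $n$ distinct coalitions has $r=n$ centers and takes $O(t(n^3+n^2d))$ operations for $t\ge1$ evaluations of its objective and gradient. For any game (2), all $d$ Shapley variances can be computed in $O(r^2d^2)$ exact arithmetic operations.*

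BTJA assumes that Gauss–Legendre nodes and weights are supplied. Our proof needs none.

The ingredients are known. We keep BTJA's expansion over pairs of centers and its count of the fitting cost. The product form of the kernel appears in Rundel et al. (2026, Section 3.2), and the generating polynomial in Mohammadi et al. (2025). Dividing out one player's factor is familiar from tree algorithms (Lundberg et al., 2020; Yu et al., 2022).

## LIMITATIONS AND FUTURE WORK

Theorem 3.2 relies on linearity in the game, so it does not cover estimators that choose rows or surrogate terms from observed values. An analogue for those estimators would be useful. Theorem 4.1, like the original, concerns exact arithmetic. Its recurrence can suffer cancellation in floating point, where quadrature may remain preferable.

## REFERENCES

Anonymous. Better than just average: Computing and using Shapley variance. Submission to ICLR 2027, 2026.

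A. Charnes, B. Golany, M. Keane, and J. Rousseau. Extremal principle solutions of games in characteristic function form: Core, Chebychev and Shapley value generalizations. In *Econometrics of Planning and Efficiency*, 1988.

I. Covert and S.-I. Lee. Improving KernelSHAP: Practical Shapley value estimation using linear regression. In *AISTATS*, 2021.

F. Fumagalli, L. Butler, J. S. Kang, K. Ramchandran, and R. T. Witter. An odd estimator for Shapley values. In *ICML*, 2026. arXiv:2602.01399.

K. Kikuta. A note on twisted dual games. *RIMS Kôkyûroku*, 1443, 2005.

W. Li, Y. Yu, and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. In *ICML*, 2026. arXiv:2604.08438.

S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *NeurIPS*, 2017.

S. M. Lundberg et al. From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence*, 2(1):56–67, 2020.

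M. Mayer and M. V. Wüthrich. Shapley values: Paired-sampling approximations. arXiv:2508.12947, 2025.

R. Mitchell, J. Cooper, E. Frank, and G. Holmes. Sampling permutations for Shapley value estimation. *JMLR*, 23(43):1–46, 2022.

M. Mohammadi, S. L. Chau, and K. Muandet. Amortized linear-time exact Shapley value for product-kernel methods. arXiv:2505.16516, 2025.

C. Musco and R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. In *ICLR*, 2025.

L. M. Ruiz, F. Valenciano, and J. M. Zarzuelo. The family of least square values for transferable utility games. *Games and Economic Behavior*, 24:109–130, 1998.

D. Rundel, R. T. Witter, S. M. A. R. Thies, M. Feurer, F. Fumagalli, and B. Bischl. ShapleyOG: Fast adaptive Shapley value estimation with odd Gaussian processes. arXiv:2611.07173, 2026.

L. S. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*, pp. 307–317, 1953.

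P. Yu, C. Xu, A. Bifet, and J. Read. Linear TreeShap. In *NeurIPS*, 2022.

## A ESTIMATING SHAPLEY VALUES

### A.1 Row Duality

*Proof of Lemma 3.1.* For Monte Carlo,

$$\Delta_if(\bar S)=f(S^c)-f((S\cup\{i\})^c)=\Delta_if^*(S).$$

Averaging over $S$ also gives $\phi_i(f)=\phi_i(f^*)$ for every $i$.

For regression, $f^*([d])-f^*(\emptyset)=f([d])-f(\emptyset)$, so both games impose the same constraint. Under that constraint,

$$f(S^c)-f(\emptyset)-\beta(S^c)=f(S^c)-f([d])+\beta(S)=-\big(f^*(S)-f^*(\emptyset)-\beta(S)\big).$$

Square and multiply by $\lambda_{S^c}=\lambda_S$. □

### A.2 Error Decomposition

*Proof of Theorem 3.2.* Equal objectives have equal minimizers, so Lemma 3.1 gives

$$\hat\phi_{\bar D}(f)=\hat\phi_D(f^*). \tag{3}$$

**Unpaired.** The designs $D$ and $\bar D$ have the same law, and $\phi(f^*)=\phi(f)$, so (3) gives $Q_n(f^*)=Q_n(f)$. By linearity, $Q_n$ is a quadratic form. The parallelogram law and (1) yield

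$$Q_n(f_{\rm even})+Q_n(f_{\rm odd})=\tfrac12\big(Q_n(f)+Q_n(f^*)\big)=Q_n(f).$$

**Paired.** Complementing $P=(D,\bar D)$ only reorders it. By (3), $f$ and $f^*$ have the same estimate on $P$, and by linearity so does their average $f_{\rm odd}$. Since $f_{\rm odd}$ is its own dual, Lemma 3.1 shows that its objective on $P$ is twice its objective on $D$. Hence

$$\hat\phi_P(f)=\hat\phi_P(f_{\rm odd})=\hat\phi_D(f_{\rm odd}). \tag{4}$$

Subtract $\phi(f)=\phi(f_{\rm odd})$ and take expected squared norms. As $D$ has $n/2$ rows, the result is $Q_{n/2}(f_{\rm odd})$. □

### A.3 Agreement with the Matrix Notation

This subsection only matches definitions, and the proof above does not use it.

BTJA uses centered rows $\mathbf a_S=\mathbf 1_S-(|S|/d)\mathbf 1$. For $v\in\mathbf 1^\perp$ we have $\mathbf a_S^\top v=v(S)$. Its condition that the sampled $\mathbf a_S$ span $\mathbf 1^\perp$ is therefore our full-rank condition.

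In the regression for $f_p$ on rows $S_1,\dots,S_n$, substitute $\beta=\phi(f_p)+v$. Shapley values sum to $f_p([d])-f_p(\emptyset)$ (Shapley, 1953), so the error $v$ minimizes $\sum_j\lambda_{S_j}([\mathbf r_p]_j-\mathbf a_{S_j}^\top v)^2$ over $\mathbf 1^\perp$. The solution matrix of this problem has $j$th column

$$\lambda_{S_j}\Big(\sum_k\lambda_{S_k}\mathbf a_{S_k}\mathbf a_{S_k}^\top\Big)^{-1}\mathbf a_{S_j},$$

with the inverse taken on $\mathbf 1^\perp$. This is $\mathbf W_n$ in BTJA's equation (15). Thus $\mathbf W_n\mathbf r_p=\hat\phi_D(f_p)-\phi(f_p)$ and $R_p(n)=Q_n(f_p)$.

## B COMPUTING SHAPLEY VARIANCE

*Proof of Theorem 4.1.*

**One product.** For $u\in\mathbb R^d$, let $M_i(u)=\mathbb E_S\prod_{j\in S}u_j$ under player $i$'s Shapley distribution. Grouping coalitions by size gives

$$M_i(u)=\sum_{k=0}^{d-1}p_kc_{i,k},\qquad\text{where}\quad\sum_kc_{i,k}x^k=\prod_{j\ne i}(1+u_jx).$$

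Expand $\prod_{j=1}^d(1+u_jx)=\sum_ke_kx^k$ once, in $O(d^2)$ operations. Comparing coefficients gives

$$c_{i,0}=1,\qquad c_{i,k}=e_k-u_ic_{i,k-1}.$$

Each player then costs $O(d)$, so all the $M_i(u)$ together cost $O(d^2)$.

**Variances.** Set $u_{aj}=1/\rho_j$ for $j\in T_a$ and $u_{aj}=\rho_j$ otherwise. Then $\prod_{j\in S\triangle T_a}\rho_j=\prod_{j\in T_a}\rho_j\prod_{j\in S}u_{aj}$, so

$$\Delta_i\hat f(S)=\sum_a\gamma_{ai}\prod_{j\in S}u_{aj},\qquad\gamma_{ai}=\alpha_a(u_{ai}-1)\prod_{j\in T_a}\rho_j.$$

With $\odot$ denoting the coordinatewise product,

$$\sigma_i^2(\hat f)=\sum_{a,b}\gamma_{ai}\gamma_{bi}\big[M_i(u_a\odot u_b)-M_i(u_a)M_i(u_b)\big].$$

This uses the one-product computation $r^2+r$ times, for $O(r^2d^2)$ operations in total.

**Fitting.** Let $T_1,\dots,T_n$ be the training coalitions and $\mathbf y$ their standardized responses. With output variance $s$, set $K_{ab}=s\prod_{j\in T_a\triangle T_b}\rho_j$, and let $\mathbf C$ be $\mathbf K$ plus a fixed positive diagonal matrix. The posterior mean has the form (2) with these $n$ centers and with $\alpha$ proportional to $\mathbf z=\mathbf C^{-1}\mathbf y$.

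BTJA's objective is $\frac12\mathbf y^\top\mathbf z+\frac12\log\det\mathbf C$, plus one constant-cost prior term for each of $s,\ell_1,\dots,\ell_d$. Building $\mathbf C$ costs $O(n^2d)$, and its inverse and determinant cost $O(n^3)$. Apart from the prior, the derivative in a parameter $\theta$ is

$$\tfrac12\sum_{a,b}\big([\mathbf C^{-1}]_{ab}-z_az_b\big)\,\partial_\theta K_{ab},$$

where $\partial_sK_{ab}=K_{ab}/s$ and $\partial_{\ell_j}K_{ab}=K_{ab}\mathbf 1[j\in T_a\triangle T_b]/(d\ell_j^2)$. Each of the $d+1$ derivatives costs $O(n^2)$. The $t$ evaluations and the final coefficients therefore cost $O(t(n^3+n^2d))$. □
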